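# Exponentially Small Reduction Error in Robust Nonlinear Reduced-Order MPC with Held Inputs and a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control of high-dimensional nonlinear plants relies on reduced-order models (ROMs). Robust schemes built on such models certify safety once their optimization problem is feasible. They leave open when it is feasible and how much performance the reduction costs. We address both questions for globally Lipschitz plants with a spectral gap, sample-and-hold inputs, a quadratic cost and standard full-order terminal ingredients. Appending the last $p$ inputs to the slow state lowers the input-induced error from order $1/\gamma$ to order $e^{-\gamma p\Delta}/\gamma$, where $\gamma$ is the attraction rate of the manifold and $\Delta$ is the sampling period.

Let $\varepsilon$ be the resulting tube radius, which also covers disturbances, initial uncertainty and fitting errors. For sufficiently small $\varepsilon$, our controller is feasible whenever the full-order problem is feasible with margin $2\varepsilon$, and it remains feasible and safe. If $e^{-\gamma p\Delta}$ is also sufficiently small, the true state is exponentially input-to-state stable. Without disturbances or fitting errors, the true cost then exceeds the tightened full-order optimum by at most $O(\varepsilon)$. The slow dynamics need not be contracting. Worst-case examples show that no continuous encoding of the input history with the same number of states achieves a better exponent for the prediction error or the constraint margin.

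## I. INTRODUCTION

Finite element models of soft robots, structures and flows have far too many states for online optimization. Model predictive control (MPC) of these systems therefore plans with a ROM and tightens the constraints to absorb the reduction error.

Alora et al. [1] did this for nonlinear ROMs on spectral submanifolds (SSMs). Assuming initial feasibility, their main theorem gives recursive feasibility, constraint satisfaction and convergence of the *nominal* reduced trajectory. However, the input pushes the plant off the SSM. The resulting tube shrinks only in inverse proportion to the decay rate of the discarded modes, and the true state can settle away from the target. The theorem also gives no comparison with full-order control.

**Statement of Contributions**: We let the manifold depend on the last $p$ held inputs, which adds $pm$ states to an $n$-dimensional ROM with $m$ inputs. Under Assumptions 1–3 below, we obtain three results.

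(i) The input-induced part of the error bound is multiplied by $e^{-\gamma p\Delta}$ (Proposition 1). This needs no smoothness, non-resonance condition or limit on input increments.

(ii) When the errors are sufficiently small, the resulting MPC scheme is initially feasible under a full-order margin condition, is recursively feasible and safe, stabilizes the *true* state, and nearly attains the full-order cost (Theorem 1). With exact reduced maps, a known input history and no disturbance, $O(\log(1/\varrho))$ extra states bring the cost within $\varrho$ of the infinite-horizon optimum with constraint margin $\varrho$ (Corollary 1).

(iii) Among continuous encodings of the history, the exponent is worst-case optimal for prediction and for safety margins, and the logarithmic number of states is necessary for near-optimal cost (Theorem 2).

**Related Work**: Robust reduced-order MPC for linear plants is developed in [3]–[5]. The closest nonlinear result is CoRE-MPC [2]. It extends the two error radii of [1] to general ROMs and proves recursive feasibility, safety and nominal convergence. It assumes initial feasibility and assesses the excess cost numerically. The scheme in [6] adapts the model order online using full-state measurements. Stability under time-scale separation is studied in [7], and certified suboptimality for parabolic equations in [8]. To our knowledge, the guarantees in (ii) at the rate in (i) are new.

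Our geometric tools are classical. Cone invariance and attracting graphs come from inertial manifold theory [9], with the sharp gap condition of [10], [11]. Time-dependent manifolds are treated in [12], [13]. Representations with memory appear in [14], [15] and, for suboptimal control, in [16]. The adiabatic SSM controller of [17] parametrizes its manifold by the latest slow input, without closed-loop guarantees.

We take the two-tube decomposition from [1] and the Lipschitz tightening from [18]. The stability proof uses detectability as in [19] and, like [20], exploits a model error that vanishes at the target. The antipodal argument for lower bounds is standard in nonlinear approximation [21].

## II. PRELIMINARIES

**Notation**: We write $\|\cdot\|$ for the Euclidean and induced norms, $\|x\|_P^2=x^\top Px$, and $\|\cdot\|_\infty$ for the supremum norm of a map. Sampling times are $t_k=k\Delta$. An input is *held* if it is constant on each $[t_k,t_{k+1})$. All lemmas are proved in the Appendix.

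### A. System Dynamics

The plant is
$$\dot x=Ax+f(x)+Bu+d,\qquad x=(x_r,x_n)\in\mathbb R^n\times\mathbb R^{n_f-n},\tag{1}$$
where $A=\operatorname{diag}(A_r,A_n)$, $u\in\mathbb R^m$ and $\|B\|\le b$. The disturbance is measurable with $\|d(t)\|\le\bar d$. Only $x_r(t_k)$ is measured. We translate the desired equilibrium of the full plant, and its input, to the origin.

**Assumption 1 (Spectral Gap).** The map $f$ is $L$-Lipschitz and $f(0)=0$. There are $\lambda,\mu\in\mathbb R$ and $\nu\ge0$ such that, for all $x$,
$$-\nu\|x_r\|^2\le x_r^\top A_rx_r\le\lambda\|x_r\|^2,\qquad x_n^\top A_nx_n\le-\mu\|x_n\|^2,\qquad \mu-\nu>2L.\tag{2}$$
If $n=0$, we only require the bound on $A_n$ with $\mu>L$, and we set $\nu=0$ and $\lambda=-\mu$.

In the modal coordinates of [1], $\mu-\nu$ is the gap between the decay rates of the retained and discarded modes. Let $\kappa\in[0,1)$ solve $L(1+\kappa^2)=(\mu-\nu)\kappa$, with $\kappa=0$ if $n=0$. Define
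$$\begin{gathered}c=\sqrt{1+\kappa^2},\qquad\gamma=\mu-cL>0,\qquad\rho=e^{-\gamma\Delta},\qquad\beta=cb(1-\rho)/\gamma,\\ \alpha=\lambda+cL,\qquad\Lambda=e^{\alpha\Delta},\qquad\bar\Lambda=\max\{1,\Lambda\}.\end{gathered}$$
The slow growth rate $\alpha$ may be positive.

### B. Problem Statement

Inputs are held, and we require
$$u(t)\in\mathcal U,\qquad h(x(t))\le0,\qquad t\ge0.\tag{3}$$
Here $\mathcal U$ is compact, contains $0$, and lies in the ball of radius $\bar u$. The function $h$ is 1-Lipschitz. The output constraints of [1] take this form after scaling them and taking their maximum.

The running cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R$ symmetric, and $\ell(x,u)\ge q(\|x_r\|^2+\|u\|^2)$ for some $q>0$. Let $\varphi(\tau;x,u)$ be the undisturbed flow under a constant input, and put $\ell_\Delta(x,u)=\int_0^\Delta\ell(\varphi(\tau;x,u),u)\,d\tau$.

**Assumption 2 (Full-Order Terminal Ingredients).** There are a matrix $I\preceq P\preceq M^2I$, constants $r,h_0>0$ and $\theta\in(0,1)$, and a law $\pi$ with values in $\mathcal U$, with the following property. If $\|x\|_P\le r$ and $x^+=\varphi(\Delta;x,\pi(x))$, then
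$$\|x^+\|_P\le\theta\|x\|_P,\qquad \|x^+\|_P^2+\ell_\Delta(x,\pi(x))\le\|x\|_P^2,\qquad \max_{0\le\tau\le\Delta}h(\varphi(\tau;x,\pi(x)))\le-h_0.$$

The usual local construction [22] provides these ingredients if $f$ is $C^1$ near $0$, the sampled linearization is stabilizable, $0\in\operatorname{int}\mathcal U$ and $h(0)<0$. The law $\pi$ is never evaluated online.

Our benchmark is the undisturbed full-order problem from the true initial state. For a horizon $N\ge1$ and a margin $\varrho\ge0$, let
$$J_N^\varrho=\inf\Big\{\int_0^{t_N}\ell\,dt+\|x(t_N)\|_P^2:\ h(x(t))\le-\varrho\text{ on }[0,t_N],\ \|x(t_N)\|_P\le\theta r\Big\}.\tag{4}$$
The infimum is over held inputs in $\mathcal U$, and $\inf\emptyset=\infty$. Likewise, $J_\infty^\varrho$ is the infimum of $\int_0^\infty\ell\,dt$ subject to $h\le-\varrho$ on $[0,\infty)$.

### C. Invariant Graph Basics

Let $\mathcal G$ be the set of $\kappa$-Lipschitz maps $W:\mathbb R^n\to\mathbb R^{n_f-n}$. The off-manifold error of $x$ is $D(x,W)=\|x_n-W(x_r)\|$.

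**Lemma 1.** For $W\in\mathcal G$ and $\tau\ge0$, the flow $\varphi(\tau;\cdot,u)$ maps the graph of $W$ onto the graph of some $T_u^\tau W\in\mathcal G$. The difference $\tilde x$ of two such solutions starting on the graph satisfies
$$\|\tilde x\|\le c\|\tilde x_r\|,\qquad e^{-(\nu+cL)\tau}\|\tilde x_r(0)\|\le\|\tilde x_r(\tau)\|\le e^{\alpha\tau}\|\tilde x_r(0)\|.\tag{5}$$

**Lemma 2.** If $\dot x=Ax+f(x)+Bu+g(t)$ with $u$ constant and $g$ bounded and measurable, then
$$D(x(\tau),T_u^\tau W)\le e^{-\gamma\tau}D(x(0),W)+c\int_0^\tau e^{-\gamma(\tau-t)}\|g(t)\|\,dt.$$

Write $T_u=T_u^\Delta$. Applying Lemma 2 to solutions that start on the graph of $W'$, with $g=B(u'-u)$, gives
$$\|T_uW-T_{u'}W'\|_\infty\le\rho\|W-W'\|_\infty+\beta\|u-u'\|.\tag{6}$$

**Lemma 3.** There is $\bar W\in\mathcal G$ with $\bar W(0)=0$ and $T_0\bar W=\bar W$.

If the SSM of the target is a global $\kappa$-Lipschitz graph, it can serve as $\bar W$.

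### D. Reduced Order Model

Fix $p\ge1$. The reduced state is $z=(\xi,v)$, where $\xi\in\mathbb R^n$ and $v=(v^1,\dots,v^p)\in\mathcal U^p$ lists past inputs, most recent first. Applying $u$ changes the memory to $v^+=(u,v^1,\dots,v^{p-1})$. We lift $z$ to the full state space by
$$W_v=T_{v^1}\cdots T_{v^p}\bar W,\qquad w(z)=(\xi,W_v(\xi)).$$

The graphs $T_uW_v$ and $W_{v^+}$ arise by applying the same $p$ transforms to $T_{v^p}\bar W$ and to $T_0\bar W$. Repeated use of (6) therefore gives
$$\|T_uW_v-W_{v^+}\|_\infty\le\beta\rho^p\|v^p\|,\qquad \|W_v-\bar W\|_\infty\le\beta\sum_{j=1}^p\rho^{j-1}\|v^j\|.\tag{7}$$
Thus an input causes reduction error only when it leaves the memory. By then its off-manifold effect has decayed for $p$ periods.

The controller needs four maps, none of which has a high-dimensional argument or value:
$$\begin{aligned}F^\circ(z,u)&=\varphi_r(\Delta;w(z),u),& H^\circ(z,u)&=\max_{0\le\tau\le\Delta}h(\varphi(\tau;w(z),u)),\\ G^\circ(z,u)&=\ell_\Delta(w(z),u)^{1/2},& E^\circ(z)&=\|w(z)\|_P.\end{aligned}$$
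Here $\varphi_r$ is the slow part of the flow. These maps are continuous by (6). By (5), they are Lipschitz in $\xi$ with constants $\Lambda$, $c\bar\Lambda$, $c\bar\Lambda\sqrt{\Delta\|Q\|}$ and $cM$, respectively.

**Assumption 3 (Offline Model).** The controller uses continuous maps $F,H,G,E$, with $G,E\ge0$, that have these Lipschitz bounds in $\xi$ and are uniformly within $\eta\ge0$ of $F^\circ,H^\circ,G^\circ,E^\circ$.

The exact maps satisfy this assumption with $\eta=0$. The ROM is $z^+=(F(z,u),v^+)$. By (7),
$$\|w(z^+)-\varphi(\Delta;w(z),u)\|\le\beta\rho^p\|v^p\|+c\eta.\tag{8}$$

## III. PREDICTION ERROR BOUNDS

We propagate an off-manifold radius $s$ and a slow-state radius $\delta$ together with the ROM:
$$\begin{aligned}z_{i+1}&=(F(z_i,u_i),v_i^+),\\ s_{i+1}&=\rho s_i+\beta\rho^p\|v_i^p\|+(1-\rho)c\bar d/\gamma,\\ \delta_{i+1}&=\Lambda\delta_i+\chi(s_i),\qquad\chi(s):=\Delta\bar\Lambda(Ls+\bar d)+\eta.\end{aligned}\tag{9}$$

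**Proposition 1.** Let Assumptions 1–3 hold. Initialize (9) with $\xi_0=x_r(0)$, $\delta_0=0$ and
$$s_0\ge\max\{D(x(0),W_{v_0}),\ c\bar d/\gamma\}.\tag{10}$$
Apply the same inputs $u_i\in\mathcal U$ to (1) and (9). Then, for all $i\ge0$ and $\tau\in[0,\Delta]$,
$$\begin{gathered}D(x(t_i),W_{v_i})\le s_i,\qquad\|x_r(t_i)-\xi_i\|\le\delta_i,\\ \|x(t_i+\tau)-\varphi(\tau;w(z_i),u_i)\|\le s_i+c\big(\bar\Lambda\delta_i+\chi(s_i)\big),\\ c\bar d/\gamma\le s_i\le\max\{s_0,\ c(b\bar u\rho^p+\bar d)/\gamma\}.\end{gathered}$$

*Proof.* The last line follows from (9) by induction. For the others, fix $i$ and put
$$\tilde x(\tau)=x(t_i+\tau)-\varphi(\tau;w(z_i),u_i),\qquad\sigma(\tau)=D(x(t_i+\tau),T_{u_i}^\tau W_{v_i}).$$
Lemma 2 gives
$$\sigma(\tau)\le e^{-\gamma\tau}\sigma(0)+c\int_0^\tau e^{-\gamma(\tau-t)}\|d(t_i+t)\|\,dt.\tag{11a}$$
The predicted state lies on the $\kappa$-Lipschitz graph of $T_{u_i}^\tau W_{v_i}$, so
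$$\|\tilde x\|\le\sigma+c\|\tilde x_r\|.\tag{11b}$$
The slow equation then gives $\frac{d}{d\tau}\|\tilde x_r\|\le\alpha\|\tilde x_r\|+L\sigma+\|d\|$ almost everywhere. Hence
$$\|\tilde x_r(\tau)\|\le e^{\alpha\tau}\|\tilde x_r(0)\|+\bar\Lambda\int_0^\tau\big(L\sigma(t)+\|d(t_i+t)\|\big)dt.\tag{11c}$$
Finally, (7) gives
$$D(x(t_{i+1}),W_{v_{i+1}})\le\sigma(\Delta)+\beta\rho^p\|v_i^p\|.\tag{11d}$$

Suppose the first line of the claim holds at $i$. Since $s_i\ge c\bar d/\gamma$, (11a) gives $\sigma\le s_i$ throughout the interval. The second line now follows from (11b) and (11c). Evaluating (11a) and (11c) at $\Delta$, and using (11d) and $\|F-F^\circ\|\le\eta$, gives the first line at $i+1$. ∎

## IV. ROBUST MPC

We write $z(k),v(k),s(k),u(k)$ for closed-loop values and use subscripts for predictions. At $t_k$ the controller solves
$$\begin{aligned}V_k=\min_{u_0,\dots,u_{N-1}\in\mathcal U}\ &\sum_{i=0}^{N-1}G(z_i,u_i)^2+E(z_N)^2\\ \text{s.t. }\ &(9),\quad z_0=z(k):=(x_r(t_k),v(k)),\quad s_0=s(k),\quad\delta_0=0,\\ &H(z_i,u_i)+s_i+c\big(\bar\Lambda\delta_i+\chi(s_i)\big)+\eta\le0,\quad 0\le i<N,\\ &E(z_N)\le r_f:=(1+\theta)r/2.\end{aligned}\tag{12}$$
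By continuity and compactness, the minimum is attained whenever the problem is feasible.

**Algorithm 1 (Offline design).** Choose $p$, $N$ and the terminal ingredients. Compute the maps $F,H,G,E$ and the constants in (9).

**Algorithm 2 (Online operation).** Choose $v(0)\in\mathcal U^p$ and $s(0)$ satisfying (10). At each $t_k$, measure $x_r(t_k)$ and solve (12). Hold $u(k)=u_0$ for one period, and set $v(k+1)=v_1$ and $s(k+1)=s_1$.

Define
$$\bar s=\max\{s(0),\,c(b\bar u\rho^p+\bar d)/\gamma\},\qquad\bar\delta=\chi(\bar s)\sum_{i=0}^{N-1}\Lambda^i,\qquad\varepsilon=\bar s+c\big(\bar\Lambda\bar\delta+\chi(\bar s)\big)+\eta.$$
All predictions satisfy $s_i\le\bar s$ and $\delta_i\le\bar\delta$ for $i\le N$. The tightening in (12) is therefore never larger than $\varepsilon$.

Below, $K\ge2$ denotes a constant that depends only on
$$\Delta,\ L,\ \nu,\ \max\{\lambda,0\},\ b,\ \bar u,\ q,\ \|Q\|,\ \|R\|,\ M,\ \theta,\ r$$
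and a positive lower bound on $\gamma$. The letter $C$ denotes a constant of the form $K^N$. Both may change from line to line, and neither depends on $p$ or $n_f$. In this notation,
$$\varepsilon\le C\big(b\bar u\,e^{-\gamma p\Delta}/\gamma+s(0)+\bar d+\eta\big).\tag{13}$$
If $\alpha<0$, the factor in (13) can be chosen independently of $N$. We require the tube to fit within the terminal margins:
$$2\varepsilon\le\min\{h_0,\ (1-\theta)r/M\}.\tag{14}$$

The next two lemmas show that the cost detects the state and that the terminal ingredients carry over to the ROM.

**Lemma 4.** For all $x$ and $u$, $\ \|x\|^2\le K\big(\ell_\Delta(x,u)+D(x,\bar W)^2\big)$.

**Lemma 5.** Suppose (14) holds, $E^\circ(z)\le r$ and $u=\pi(w(z))$. Then $H(z,u)\le-\varepsilon$ and $\max\{E(z^+),E^\circ(z^+)\}\le r_f$. Moreover,
$$\big(G(z,u)^2+E(z^+)^2\big)^{1/2}\le E(z)+K\big(\beta\rho^p\|v^p\|+\eta\big).\tag{15}$$

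**Theorem 1.** Let Assumptions 1–3 and (14) hold, and apply Algorithm 2.

(i) If $J_N^{2\varepsilon}<\infty$, then (12) is feasible at $t=0$.

(ii) If (12) is feasible at $t=0$, then, for every admissible disturbance, it is feasible at all $t_k$ and (3) holds for all $t\ge0$.

Furthermore, there is a constant $C=K^N$ such that the following hold whenever (12) is initially feasible and $\rho^p\le1/C$.

(iii) The full state satisfies
$$\|x(t)\|\le Ce^{-t/C}\Big(\|x(0)\|+\max_j\|v^j(0)\|\Big)+C\Big(\sup_{\tau\ge0}\|d(\tau)\|+\eta\Big).$$

(iv) For every $k$, the true closed-loop cost satisfies
$$\int_0^{t_k}\ell(x,u)\,dt\le J_N^{2\varepsilon}+C\varepsilon\Big(1+\|x(0)\|+\int_0^{t_k}(\|d\|+\eta)\,dt\Big).$$

*Proof.* **Part I. Initial feasibility.** Take an input that is admissible in (4) with $\varrho=2\varepsilon$, and let $J$ be its cost. Use it in (9), and apply Proposition 1 to its undisturbed trajectory $x$.

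The prediction error on every interval is at most $\varepsilon-\eta$. Hence $H(z_i,u_i)\le-\varepsilon$, and the tightened constraints hold. Also $\|x(t_N)-w(z_N)\|\le s_N+c\delta_N\le\varepsilon-\eta$, so $E(z_N)\le\theta r+M\varepsilon\le r_f$. This proves (i).

The same error bounds give $\sqrt{V_0}\le\sqrt J+C\varepsilon$. Grönwall's inequality gives $\sqrt J\le C(1+\|x(0)\|)$, and $\varepsilon\le r$ by (14). Squaring and taking the infimum yields
$$V_0\le J_N^{2\varepsilon}+C\varepsilon(1+\|x(0)\|).\tag{16}$$

**Part II. Recursive feasibility and constraint satisfaction.** Suppose (10) holds at $t_k$, and let $(z_i,s_i,\delta_i,u_i)$ solve (12). Proposition 1 and the constraint with $i=0$ give $h(x(t))\le0$ on $[t_k,t_{k+1}]$. Proposition 1 also gives (10) at $t_{k+1}$, and
$$\omega:=\|x_r(t_{k+1})-\xi_1\|\le\delta_1.$$

At $t_{k+1}$, use the inputs $u_1,\dots,u_{N-1}$ and mark the new predictions with primes. Induction in (9) shows that, for $0\le i<N$,
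$$v_i'=v_{i+1},\qquad s_i'=s_{i+1},\qquad\|\xi_i'-\xi_{i+1}\|\le\Lambda^i\omega,\qquad\delta_i'=\delta_{i+1}-\Lambda^i\delta_1.\tag{17}$$
For $i\le N-2$, the value of $H$ increases by at most $c\bar\Lambda\Lambda^i\delta_1$. The tightening decreases by exactly this amount, so these constraints hold. Next,
$$E^\circ(z'_{N-1})\le r_f+cM\Lambda^{N-1}\delta_1+\eta\le r_f+M\varepsilon\le r.$$
We append the input $\pi(w(z'_{N-1}))$. By Lemma 5, the last stage constraint and the terminal constraint hold. Induction on $k$ proves (ii).

**Part III. Stability of the full state.** Set $u(-j)=v^j(0)$ for $1\le j\le p$ and $u(-j)=0$ for $j>p$. Define
$$g_k=G(z(k),u(k)),\qquad\sigma_k=D(x(t_k),W_{v(k)}),\qquad\iota_k=\eta+\int_{t_k}^{t_{k+1}}\|d\|\,dt,$$
and $a_k=\big(\sum_{j\ge1}\rho^{j-1}\|u(k-j)\|^2\big)^{1/2}$. Then $\sigma_k,\iota_k\le\varepsilon$ and $a_{k+1}^2=\rho a_k^2+\|u(k)\|^2$. We will use
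$$D(w(z(k)),\bar W)\le Ka_k,\qquad\rho^p\|v^j(k)\|\le\rho^{p/2}a_k,\qquad\sqrt{q\Delta}\,\|u\|\le G(z,u)+\eta.\tag{18}$$
The first bound follows from (7) and Cauchy–Schwarz, the second from the definition of $a_k$, and the third from $\ell\ge q\|u\|^2$. Since the slow state is measured at $t_k$, (11a)–(11d) give
$$\begin{gathered}\omega+\max_{0\le\tau\le\Delta}\|x(t_k+\tau)-\varphi(\tau;w(z(k)),u(k))\|\le K(\sigma_k+\iota_k),\\ \sigma_{k+1}\le\rho\sigma_k+K(\rho^{p/2}a_k+\iota_k).\end{gathered}\tag{19}$$

*Upper bound on the value.* We claim that
$$\sqrt{V_k}\le C\big(\|w(z(k))\|+a_k+\eta\big)\le C(g_k+a_k+\eta).\tag{20}$$
The second inequality follows from Lemma 4 and (18). For the first, we distinguish two cases.

If $E^\circ(z(k))\le r$, use $\pi\circ w$ at every stage. This input is feasible by Lemma 5. The entry $v_i^p$ is either an entry of $v(k)$ or the earlier planned input $u_{i-p}$. Thus (15) and (18) give
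$$G(z_i,u_i)+E(z_{i+1})\le K\Big(E(z_i)+\max_{j<i}G(z_j,u_j)+a_k+\eta\Big),$$
where an empty maximum is zero. Iterating $N$ times proves the claim.

If $E^\circ(z(k))>r$, then (8) and Grönwall's inequality give $\|w(z_{i+1})\|\le K(\|w(z_i)\|+1)$ for any inputs in $\mathcal U$. Hence $\sqrt{V_k}\le C(\|w(z(k))\|+1)$. The claim follows because $1<M\|w(z(k))\|/r$.

*Decrease of the value.* Regard the objective as the squared norm of the vector with entries $G(z_i,u_i)$ and $E(z_N)$. Deleting the first entry of the optimal vector leaves norm $\sqrt{V_k-g_k^2}$. By (17), passing to the primed predictions changes this norm by at most $C\omega$. The appended stage is controlled by (15). Therefore
$$\sqrt{V_{k+1}}\le\sqrt{V_k-g_k^2}+\mathcal R_k,\qquad\mathcal R_k:=C\big(\sigma_k+\iota_k+\beta\rho^p\|v_N^p\|\big).\tag{21}$$
Put $\vartheta=q\Delta/4$ and $Z_k=(V_k+\vartheta a_k^2)^{1/2}$. The entry $v_N^p$ is a stored or a planned input, so (18) gives the first of the bounds
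$$\mathcal R_k\le C(\sigma_k+\iota_k+\rho^{p/2}Z_k),\qquad\mathcal R_k\le C\varepsilon.\tag{22}$$
The second follows from $\beta\rho^p\bar u\le\bar s$.

By (18), $\vartheta\|u(k)\|^2\le(g_k^2+\eta^2)/2$. Together with (20), this yields
$$V_k-g_k^2+\vartheta a_{k+1}^2\le Z_k^2-\tfrac12g_k^2-\vartheta(1-\rho)a_k^2+\tfrac12\eta^2\le(1-1/C)Z_k^2+\eta^2.$$
Combining this with (21) and (22), we obtain a constant $C_1=K^N$ such that
$$Z_{k+1}\le(1-1/C_1)Z_k+C_1(\sigma_k+\iota_k+\rho^{p/2}Z_k).$$

*Small-gain step.* Let $Y_k=Z_k+\frac{2C_1}{1-\rho}\sigma_k$. By (19),
$$Y_{k+1}\le\Big(1-\frac1{C_1}+C\rho^{p/2}\Big)Z_k+\frac{1+\rho}{2}\cdot\frac{2C_1}{1-\rho}\sigma_k+C\iota_k.$$
We choose the threshold on $\rho^p$ so that $C\rho^{p/2}\le1/(2C_1)$ in this inequality. Then
$$Y_{k+1}\le(1-1/C)Y_k+C\iota_k.\tag{23}$$

Lemma 4, (18) and Grönwall's inequality give $\|x(t)\|\le K(Y_k+\iota_k)$ on $[t_k,t_{k+1}]$. Also, $\|w(z(0))\|+\sigma_0\le K(\|x(0)\|+a_0)$ by (18). Hence (20) gives
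$$Y_0\le C(\|x(0)\|+a_0+\eta),\qquad a_0\le K\max_j\|v^j(0)\|.\tag{24}$$
Iterating (23) proves (iii).

**Part IV. Performance.** Squaring (21) and using both bounds in (22) gives
$$V_{k+1}\le V_k-g_k^2+C\varepsilon(Y_k+\iota_k).$$
By (19) and $\sigma_k,\iota_k\le\varepsilon$,
$$\int_{t_k}^{t_{k+1}}\ell\,dt\le\big(g_k+K(\sigma_k+\iota_k)\big)^2\le g_k^2+K\varepsilon(Y_k+\iota_k).$$
From (23), $\sum_{j<k}Y_j\le C(Y_0+\sum_{j<k}\iota_j)$. Summing the two displayed inequalities and using (16) and (24) proves (iv). ∎

We can now compare the controller with the infinite-horizon problem that motivates [1], posed over held inputs.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $\bar d=\eta=0$. Suppose $x(0)$ is reached from the graph of $\bar W$ by finitely many known held inputs in $\mathcal U$. Suppose also that $J_\infty^{\varrho_0}<\infty$ for some $0<\varrho_0\le\min\{h_0,1/2\}$. Then, for every $\varrho\in(0,\varrho_0]$, there are $N,p\le K'\log(1/\varrho)$ and an initialization for which Algorithm 2 satisfies (3), drives $x$ exponentially to zero, and achieves
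$$\int_0^\infty\ell(x,u)\,dt\le J_\infty^\varrho+\varrho.$$
Here $K'$ depends only on the data entering $K$, on $\|x(0)\|$ and on $J_\infty^{\varrho_0}$.

*Proof.* Take an input with margin $\varrho$ and cost $J\le J_\infty^\varrho+\varrho/3$. Denote its sampled states by $x_k$, its interval costs by $\ell_k$ and its tail costs by $U_k=\sum_{j\ge k}\ell_j$. Put $D_k=D(x_k,\bar W)$. We first show that $J_N^\varrho\le J+\varrho/3$ for some $N\le K'\log(1/\varrho)$.

If $\|x_k\|_P^2\le\min\{r^2,U_k\}$ for some $k<N$, switch to $\pi$ at that time. Assumption 2 then gives $J_N^\varrho\le J$.

Otherwise, Lemma 4 gives, for all $k<N$,
$$U_k\le\max\{1,J/r^2\}\|x_k\|_P^2\le K'(\ell_k+D_k^2).$$
Lemma 2 gives $D_{k+1}\le\rho D_k+\beta\|u_k\|$, so $D_{k+1}^2\le\rho D_k^2+K_1\ell_k$ for a constant $K_1$ of type $K$. Thus $S_k=U_k+D_k^2/(2K_1)$ satisfies
$$S_{k+1}\le S_k-\tfrac12\ell_k-\tfrac{1-\rho}{2K_1}D_k^2\le(1-1/K')S_k,\qquad k<N.$$
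By Lemma 4, $\|x_N\|_P^2\le KS_N$. This is at most $\min\{\theta^2r^2,\varrho/3\}$ for a suitable $N\le K'\log(1/\varrho)$, which proves the bound on $J_N^\varrho$.

Store the last $p$ known inputs in $v(0)$, padding with zeros if necessary. Proposition 1, started on the graph of $\bar W$ with zero memory, shows that $s(0)=cb\bar u\rho^p/\gamma$ satisfies (10). Hence $\varepsilon\le K^N\rho^p$. A choice $p\le K'(N+\log(1/\varrho))$ now ensures (14), $2\varepsilon\le\varrho$, $\rho^p\le1/C$ and $C\varepsilon(1+\|x(0)\|)\le\varrho/3$. Since $J_N^{2\varepsilon}\le J_N^\varrho$, Theorem 1 completes the proof. ∎

## V. DISCUSSION

### A. Properties of the Scheme

In [1], a sustained input $u$ produces an off-manifold radius of at least $\|B_nu\|/\mu$, where $B_n$ is the fast block of $B$. Already for $p=1$, the corresponding term in (9) is at most $cb\bar u\,e^{-\gamma\Delta}/\gamma$. The memory consists of copies of inputs, so it adds no decision variables. With exact maps and no disturbance, the true state converges without offset.

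The terminal conditions in [1] and [2] require the radii to stay bounded without being reset. We only propagate $\delta$ over $N$ periods, so unstable targets and multistable slow dynamics are allowed. In exchange, the constants may grow exponentially in $N$.

Our hypotheses do not contain those of [2], which needs neither a gap nor a global Lipschitz bound. There is a closer relation to [1]. For $\bar d>0$, its terminal condition forces its slow tube to be stable. If its reduced Lipschitz constant is taken from the general bound given there, which is at least $L$, this implies $\lambda<-L$. Assumption 1 then holds with $n=0$ even without a gap, although with a smaller $\gamma$.

### B. Offline Model and Limitations

As in [1], the reduced maps must be obtained offline. They depend on at most $n+(p+1)m$ variables, and a generic representation can be exponentially large in this number. Theorem 1 accounts for a fitting error $\eta$, but we do not give a procedure for certifying Assumption 3 from data, and we report no simulations.

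The benchmarks use held inputs and a positive margin. Replacing $J_N^{2\varepsilon}$ by $J_N^0$ requires additional regularity of the full-order value with respect to that margin.

## VI. LOWER BOUNDS

### A. Setup

Fix $\gamma,b,\bar u,\Delta>0$ and integers $n\ge0$, $m\ge1$. Let $\mathcal U$ be the ball of radius $\bar u$, and let $d=0$. The plant starts at rest and is driven by a finite history of held inputs before $t=0$.

A *scheme with $pm$ memory states* receives this history only through a continuous map into $\mathbb R^{pm}$. From then on it may measure $x_r$ and use any deterministic rule, with unlimited storage. Algorithm 2, with $s(0)$ chosen as in the proof of Corollary 1, is such a scheme. Put
$$t_w=\min\{\Delta/2,\,1/\gamma\},\qquad\epsilon_p=b\bar u\,t_w\rho^p/12.$$

### B. Results

**Theorem 2.** For every $p\ge1$ and each statement below, there is a linear plant for which the statement holds for every scheme with $pm$ memory states. The plant satisfies Assumption 1 with $L=0$ and $\mu=\gamma$, has $\|B\|\le b$, and has an output $y=C_yx$ with $\|C_y\|\le1$.

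(i) For some history, the scheme's prediction of $y$ under zero future input has error at least $\epsilon_p$ at some $t\ge0$.

(ii) For some history, the scheme, used as a controller, violates the constraint $\|y\|\le\epsilon_{p+2}$. From the same state, a held input in $\mathcal U$ keeps $\|y\|\le\epsilon_{p+2}/2$ for all $t\ge0$ and drives $x$ to zero.

(iii) Let $\ell=\|x_r\|^2+\|y\|^2+\|u\|^2$, with no state constraint. For some history, the controller's infinite-horizon cost exceeds the optimum over held inputs in $\mathcal U$ by at least $c_0\rho^{2p}$. The constant $c_0>0$ does not depend on $p$.

*Proof.* **Construction.** Take $A_r=-(\gamma/2)I$ and leave the slow block unactuated, so that $x_r\equiv0$. Let $\psi$ be the symmetric triangular pulse of height one on $[0,t_w]$. For $a\in\{0,1\}$ and an integer $l\ge1$, consider the impulse response
$$b\,e^{-\gamma t}\phi(t)\,I_m,\qquad\phi(t)=\tfrac12\big(a\psi(t)+\psi(t-l\Delta)\big).\tag{25}$$

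Admissible finite-dimensional plants approximate (25) arbitrarily well in $L^1$. To see this, periodize $\phi$ with period $T\ge(l+1)\Delta$. A centered triangular pulse has nonnegative Fourier coefficients that sum to one. The Fourier series of the periodization therefore converges uniformly, and its partial sums have the form $\sum_jm_j\cos(\omega_jt+\theta_j)$ with $m_j\ge0$ and $\sum_jm_j\le1$. Realize each term by
$$A_j=\begin{pmatrix}-\gamma&-\omega_j\\ \omega_j&-\gamma\end{pmatrix},\qquad B_j=b\sqrt{m_j}\begin{pmatrix}\cos\theta_j\\ \sin\theta_j\end{pmatrix},\qquad C_j=\sqrt{m_j}\,(1,\ 0).$$
Connect these blocks in parallel, with one copy for each input channel. The resulting plant has the required norm bounds. Its $L^1$ error is at most $b/\gamma$ times the sum of $e^{-\gamma T}$ and the uniform truncation error.

By Young's inequality, the output error tends to zero in $L^\infty$ and in $L^2$, uniformly over inputs bounded in the respective norm. We may thus compute with (25), provided the resulting inequalities have slack.

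For held inputs, put $\hat u_k=au_k+\rho^lu_{k-l}$. Under (25), the output on $[t_k,t_{k+1}]$ depends linearly on $\hat u_{k-1}$ and $\hat u_k$ only. On the second half of this interval,
$$y=\Gamma\hat u_k,\qquad\Gamma:=\frac b2\int_0^{t_w}e^{-\gamma t}\psi(t)\,dt\ge\frac{bt_w}{4e}>\frac{bt_w}{12}.\tag{26}$$

We use histories with $p+1$ free entries. The boundary of $\mathcal U^{p+1}$ is the image of a sphere of dimension at least $pm$ under an odd homeomorphism. By the Borsuk–Ulam theorem, every continuous map from this boundary to $\mathbb R^{pm}$ agrees at some antipodal pair. The scheme therefore cannot distinguish two opposite histories in which some entry has $\|u_{-j}\|=\bar u$.

**(i)** Take $a=0$, $l=p$, and free entries $u_{-1},\dots,u_{-p-1}$. At time $t_{p-j+1}\ge0$, the two outputs are opposite and have norm $\Gamma\rho^p\bar u>\epsilon_p$. Their common prediction misses one of them by at least $\epsilon_p$.

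**(ii)** Take $a=1$, $l=p+2$, and free entries $u_{-2},\dots,u_{-l}$. All other past inputs are zero. The controller applies the same input after both histories. By (26), the two outputs at $t_{l-j+1}$ differ by $2\Gamma\rho^l\bar u>2\epsilon_{p+2}$, so one of them violates the constraint.

In contrast, extend either history by $u_k^\circ=-\rho^lu^\circ_{k-l}$ for $k\ge0$, where $u^\circ$ equals the history at negative times. This input lies in $\mathcal U$ and decays geometrically. It gives $\hat u_k=0$ for all $k\ge-1$, and hence $y=0$ for $t\ge0$. For a sufficiently accurate realization, $\|y\|\le\epsilon_{p+2}/2$.

**(iii)** Use the construction from (ii). Let $J_0$ be the cost of zero future input, which is the same for both histories. The controller applies one input to both, so the parallelogram identity shows that its average cost over the two is at least $J_0$. This step is exact for every linear realization.

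Put $S=\sum_j\|u_{-j}\|^2\ge\bar u^2$. Under (25),
$$J_0\ge\tfrac\Delta2\Gamma^2\rho^{2l}S,\qquad J_1:=\Delta\sum_{k\ge0}\|u_k^\circ\|^2=\frac{\Delta\rho^{2l}S}{1-\rho^{2l}}.$$
For $\zeta\in[0,1]$, the future input $\zeta u^\circ$ has cost $(1-\zeta)^2J_0+\zeta^2J_1$. Choosing $\zeta=J_0/(J_0+J_1)$ improves on $J_0$ by
$$\frac{J_0}{1+J_1/J_0}\ge\frac{\Delta\Gamma^2\bar u^2\rho^4/2}{1+2/(\Gamma^2(1-\rho^2))}\,\rho^{2p}=:2c_0\rho^{2p}.$$
A sufficiently accurate realization retains half of this improvement, uniformly over the histories. ∎

For $\gamma\Delta\ge2$, the bound in (i) is $b\bar u\rho^p/(12\gamma)$. This is within a factor of $12$ of Proposition 1 on the same plant. Part (ii) shows that the margin in Theorem 1 has the optimal exponent in $p$.

The plants in (iii) satisfy Assumption 2 with $h\equiv-1$, $\pi=0$ and $P=\max\{1,1/\gamma\}I$, uniformly in $p$. The logarithmic number of states in Corollary 1 is therefore necessary. For the cost itself, we leave open the gap between the upper rate $\rho^p$ and the lower rate $\rho^{2p}$.

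Finally, a restriction on the inputs is essential. Applying (i) with $\Delta=1/(\gamma p)$ shows that a model with $pm$ memory states that must handle all piecewise continuous inputs has worst-case error at least $b\bar u/(66\gamma p)$.

## VII. CONCLUSION

For Lipschitz plants with a spectral gap and held inputs, a short input memory makes the input-induced reduction error exponentially small. Under standard terminal conditions and sufficiently small errors, the resulting robust MPC scheme stabilizes the full state and recovers the feasibility and cost of the tightened full-order problem. Its exponent for prediction and constraint margins cannot be improved by any continuous memory of the same dimension.

## VIII. APPENDIX

*Proof of Lemma 1.* The case $n=0$ is trivial. Let $\tilde x$ be the difference of two undisturbed solutions with the same input. Put $X=\|\tilde x_n\|^2$ and $Y=\|\tilde x_r\|^2$. By (2) and Cauchy–Schwarz,
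$$\tfrac12\tfrac{d}{dt}(X-\kappa^2Y)\le-\mu X+\kappa^2\nu Y+L\sqrt{X+Y}\sqrt{X+\kappa^4Y}.$$
For $L>0$, the last term is at most
$$\tfrac L2\big(\kappa(X+Y)+\kappa^{-1}(X+\kappa^4Y)\big)=\tfrac{\mu-\nu}{2}(X+\kappa^2Y).$$
The right-hand side is also an upper bound when $L=0$. Hence
$$\tfrac{d}{dt}(X-\kappa^2Y)\le-(\mu+\nu)(X-\kappa^2Y),$$
so the inequality $\|\tilde x_n\|\le\kappa\|\tilde x_r\|$ persists in time. It implies $\|\tilde x\|\le c\|\tilde x_r\|$. The slow equation then gives $-(\nu+cL)Y\le\dot Y/2\le\alpha Y$, which proves (5).

By (5), the continuous map $\xi\mapsto\varphi_r(\tau;(\xi,W(\xi)),u)$ is injective and has closed range. Its range is open by invariance of domain, so it is onto $\mathbb R^n$. The transported set is therefore a graph, and the cone inequality shows that it is $\kappa$-Lipschitz. ∎

*Proof of Lemma 2.* Solutions depend continuously on $g$ in $L^1$, so we may assume that $g$ is continuous. Put $\sigma(t)=D(x(t),T_u^tW)$ and fix $t$. Let $x'$ be the unforced solution, with input $u$, that lies on the moving graph and has $x'_r(t)=x_r(t)$. With $\tilde x=x-x'$, we have
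$$\big|\sigma-\|\tilde x_n\|\big|\le\kappa\|\tilde x_r\|$$
at all nearby times. Also $\tilde x_r(t)=0$ and $\|\tilde x(t)\|=\sigma(t)$. In particular, $\sigma$ is continuous at $t$.

Let $\tilde g=f(x(t))-f(x'(t))+g(t)$. The upper right Dini derivative of $\sigma$ at $t$ is at most
$$-\mu\sigma+\|\tilde g_n\|+\kappa\|\tilde g_r\|\le-\mu\sigma+c(L\sigma+\|g\|)=-\gamma\sigma+c\|g\|.$$
Integrating this differential inequality proves the lemma. ∎

*Proof of Lemma 3.* The set $\mathcal G_0=\{W\in\mathcal G:W(0)=0\}$ is convex. By Arzelà–Ascoli, it is compact under locally uniform convergence. Since the origin is an equilibrium, $T_0$ maps $\mathcal G_0$ into itself.

For $W\in\mathcal G_0$, the point $(\xi,T_0W(\xi))$ is the image of some $(\xi',W(\xi'))$. Comparing with the equilibrium in (5) gives $\|\xi'\|\le e^{(\nu+cL)\Delta}\|\xi\|$. By Lemma 2,
$$\|T_0W(\xi)-T_0W'(\xi)\|\le\rho\|W(\xi')-W'(\xi')\|,$$
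so $T_0$ is continuous on $\mathcal G_0$. A continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point (Schauder–Tychonoff). ∎

*Proof of Lemma 4.* Let $x(\tau)=\varphi(\tau;x,u)$ and $D_0=D(x,\bar W)$. The graph of $T_0^\tau\bar W$ passes through the origin. Lemma 2, with nominal input $0$ and $g=Bu$, therefore gives
$$\|x(\tau)\|\le c\|x_r(\tau)\|+D_0+cb\|u\|/\gamma.$$
It follows that $\frac{d}{d\tau}\|x_r\|\ge-(\nu+cL)\|x_r\|-K(D_0+\|u\|)$ almost everywhere. Hence
$$\|x_r(0)\|\le K\big(\|x_r(\tau)\|+D_0+\|u\|\big),\qquad0\le\tau\le\Delta.$$
Square this inequality and average over $\tau$. The claim follows from $\ell\ge q(\|x_r\|^2+\|u\|^2)$ and $\|x\|\le c\|x_r(0)\|+D_0$. ∎

*Proof of Lemma 5.* Assumption 2 and (14) give $H(z,u)\le-h_0+\eta\le-\varepsilon$. Put $x^+=\varphi(\Delta;w(z),u)$. By (8), both $E(z^+)$ and $E^\circ(z^+)$ are at most
$$\|x^+\|_P+M(\beta\rho^p\|v^p\|+c\eta)+\eta\le\theta r+M\varepsilon\le r_f.\tag{27}$$
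Assumption 2 also gives $\big(G^\circ(z,u)^2+\|x^+\|_P^2\big)^{1/2}\le E^\circ(z)\le E(z)+\eta$. Combining this with $G\le G^\circ+\eta$ and the first expression in (27) proves (15). ∎
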